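# Reflected Noising for Zero-Shot Editing with Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models edit data in zero shot by alternating noise injection, one-step denoising, and replacement of the observed pixels. This procedure does not preserve the posterior distribution. We propose *reflected noising*, which injects noise in small increments and redraws an increment when the denoised output stops fitting the observation. It needs only forward evaluations of the model.

For every compactly supported data distribution and every measurement with a likelihood, including hard constraints, one round with the exact consistency function preserves the posterior in the limit of small increments, however large the total noise. For an arbitrary model, we bound the error, averaged over observations, by its rejection rate and its consistency loss along the exact probability flow. Among smooth families of diffeomorphisms satisfying the boundary condition, only the consistency function preserves every posterior in this way.

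As applications, Lipschitz models with small consistency loss can be inverted on typical data using polynomially many black-box calls. With the exact consistency function, repeated rounds sample the posterior for bounded rewards and, given early stopping, for linear Gaussian measurements. In the latter case the cost is polynomial in parameters that include a Lipschitz and a Poincaré constant.

## 1 Introduction

Consistency models (Song et al., 2023) were designed to generate samples in one step while retaining two strengths of diffusion models: multistep refinement and zero-shot editing. Multistep sampling now has a substantial theory (Lyu et al., 2023; Spagnoletti et al., 2026). Editing is harder to justify. Principled conditional samplers for diffusion models use the score function, whereas a consistency model returns only the endpoint of a trajectory. This endpoint is neither the posterior mean nor a posterior sample.

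Our goal is an editing step that uses only these endpoints and leaves the true posterior invariant at any noise level. We obtain it by imposing the observation *while adding noise*.

The intuition is simplest for a hard constraint. The noisy images whose denoised versions satisfy the constraint form a set that changes with the noise level. By self-consistency, this set moves along the probability flow, so no net probability crosses its boundary. Placing a reflecting wall on the boundary should therefore leave the density inside unchanged. A consistency model can detect a crossing of this wall with one evaluation.

We turn this intuition into a non-asymptotic theorem that requires no regularity of the wall, the model, or the compactly supported data. For the exact consistency function in dimension $d$, the average error of one round is at most of order

$$\big(1+\log(\text{noise range})\big)\sqrt{d\times\text{rejection rate}},$$

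plus two start-up terms. A trained model adds terms controlled by its consistency distillation loss. We also prove a converse for smooth invertible models, and derive guarantees for inversion and posterior sampling.

Preserving a posterior is weaker than reaching it quickly, which is intractable in general under cryptographic assumptions (Gupta et al., 2024). Our preservation and inversion results need no mixing assumption. Our sampling rates depend on a Poincaré constant and are proved for the exact consistency function.

## 2 Diffusion and Consistency Models

Let $p_{\rm data}$ be any distribution supported in the ball of radius $r$ around the origin of $\mathbb R^d$. For independent $X_0\sim p_{\rm data}$ and $Z\sim\mathcal N(0,I)$, let $p_t$ be the law of $X_0+tZ$, and let $m_t(u)=\mathbb E[X_0\mid X_0+tZ=u]$. The Probability Flow (PF) ODE (Song et al., 2021) is

$$\frac{du}{dt}=-t\nabla\log p_t(u)=\frac{u-m_t(u)}{t}. \tag{1}$$

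For $s,t>0$, its flow $\Phi_{t\to s}$ is a diffeomorphism carrying $p_t$ to $p_s$. The velocity equals $\mathbb E[Z\mid X_0+tZ=u]$ and has mean norm at most $\sqrt d$. Almost every trajectory therefore has a limit at time zero.

Fix a stopping time $\epsilon\ge0$, and regard $p_\epsilon$ as the distribution of clean data. The *consistency function* is $f(u,t)=\Phi_{t\to\epsilon}(u)$. It carries $p_t$ to $p_\epsilon$ and is constant along trajectories. A *consistency model* $f_\theta$ is any measurable approximation of $f$.

A *measurement* is a jointly measurable probability density $L(y\mid x)$ with respect to a $\sigma$-finite measure $dy$. Its posterior is $\pi_y(dx)\propto L(y\mid x)p_\epsilon(dx)$. Examples include:

- **Linear Gaussian measurements:** $y=Ax+\sigma z$, with $\|A\|\le1$, $\sigma>0$ and standard Gaussian $z$. These model inpainting, colorization and super-resolution with tolerance $\sigma$.
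- **Hard constraints:** $y$ is a measurable function of $x$ with countably many values, such as quantized pixels or a verifier's verdict.
- **Bounded rewards:** $y\in\{0,1\}$, with $L(1\mid x)\le 1/2$ proportional to the exponentiated reward.

We compare two images by the total variation (TV) distance between their measurements,

$$D(x,x')=\int\big(L(y\mid x)-L(y\mid x')\big)_+\,dy .$$

For linear Gaussian measurements, $D(x,x')\le |x-x'|/\sigma$.

The replacement procedure of Song et al. (2023, Algorithm 4) does not preserve $\pi_y$. Take $\epsilon=0$, let the data be uniform on $\{(0,0),(1,1)\}$, and observe that the second coordinate is zero. Starting from $(0,0)$, one round returns the impossible point $(1,0)$ with probability approaching $1/2$ at large noise.

Existing guarantees use other resources. Rout et al. (2023) analyze diffusion-based replacement for data on a subspace. Particle methods (Wu et al., 2023), plug-and-play samplers (Xu & Chi, 2024) and Posterior-DDIM (Jiao et al., 2026) are asymptotically correct but use the score. Sabour et al. (2025) compose a reward with a flow map, as we do, and combine it with denoising dynamics and importance weights.

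For consistency models, Spagnoletti et al. (2025) use noising and denoising as an approximate Langevin step. The closest method with an exact target is that of Purohit et al. (2024), who run Langevin dynamics on the initial noise. It relies on the prior being Gaussian at the terminal noise level. Our method works at intermediate levels, where the prior density is unknown, and starts from a given image.

## 3 Reflected Noising

**Definition** Choose noise levels $0<t_0<\tau$ with $t_0\ge\epsilon$. Set $\Lambda=\log(\tau/t_0)$, choose an integer $n\ge\Lambda$, and define

$$h=\Lambda/n,\qquad t_k=t_0e^{kh},\qquad \Delta_k=t_{k+1}^2-t_k^2,\qquad \ell_k(u)=L\big(y\mid f_\theta(u,t_k)\big).$$

> **Algorithm 1: Reflected Noising**
>
> **Input:** model $f_\theta$, image $x$, observation $y$.
>
> 1. Sample $u\sim\mathcal N(x,(t_0^2-\epsilon^2)I)$.
> 2. For $k=0,\dots,n-1$:
>    - Sample $u'\sim\mathcal N(u,\Delta_kI)$.
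>    - Accept with probability $\min\{1,\ell_{k+1}(u')/\ell_k(u)\}$, taken to be $1$ if $\ell_k(u)=0$.
>    - Redraw until a proposal is accepted, then set $u\leftarrow u'$.
>
> **Output:** $u$ and $x'=f_\theta(u,\tau)$.

For a hard constraint, the algorithm redraws the increments that would violate it. For a constant likelihood, it reduces to one step of multistep consistency sampling.

Retrying a Metropolis proposal until acceptance gives its *jump chain*, whose invariant law is weighted by the acceptance probability (Douc & Robert, 2011). Here the noise level changes after every acceptance, and the unknown prior is omitted from the acceptance ratio.

**Rejection Rate** Let $X\sim p_\epsilon$, and let $U_0,\dots,U_n$ be the states obtained from $X$ when every proposal is accepted. Thus $U_k\sim p_{t_k}$. Put $\hat X_{-1}=X$ and $\hat X_k=f_\theta(U_k,t_k)$, and define

$$R_k=\mathbb E\,D(\hat X_k,\hat X_{k+1}),\qquad \bar R=\frac1n\sum_{k=0}^{n-1}R_k .$$

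For $k\ge0$, $R_k$ is the probability of rejecting a proposal from $U_k$ when $y\sim L(\cdot\mid\hat X_k)$. It can be estimated from data and model evaluations. If $t_0=\epsilon$ and the model satisfies the boundary condition $f_\theta(\cdot,\epsilon)=\mathrm{id}$, then $R_{-1}=0$.

**Consistency Loss** Define

$$\mathcal L_k=\mathbb E\,D\Big(f_\theta(U_{k+1},t_{k+1}),\,f_\theta\big(\Phi_{t_{k+1}\to t_k}(U_{k+1}),t_k\big)\Big),\qquad \mathcal L_{\rm CD}=\frac1n\sum_{k=0}^{n-1}\mathcal L_k .$$

This is the consistency distillation loss of Song et al. (2023), with distance $D$, unit weights, identical online and target networks, and the exact PF ODE as teacher. It vanishes for $f_\theta=f$.

The natural normalization is $n\mathcal L_{\rm CD}$. For a continuously differentiable model and a linear Gaussian measurement, integration along trajectories gives, for every $n$,

$$n\mathcal L_{\rm CD}\le\frac1\sigma\int_{t_0}^{\tau}\mathbb E_{p_t}\big|\partial_tf_\theta-t\,\nabla f_\theta\,\nabla\log p_t\big|\,dt .$$

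## 4 Preserving the Posterior

Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Let $p_{\rm data}$ be compactly supported, $f_\theta$ measurable, and $L$ any measurement. Run Algorithm 1 on $x\sim p_\epsilon$ and $y\sim L(\cdot\mid x)$. The law of $(y,u)$ is within TV distance*

$$\mathcal E:=R_{-1}+R_0+2n\mathcal L_{\rm CD}+C(1+\Lambda)\sqrt{d\,(\bar R+\mathcal L_{\rm CD})} \tag{2}$$

*of the law with density $L(y\mid f_\theta(u,\tau))\,p_\tau(u)$. The same bound holds if runs needing more than $2n+1$ model evaluations are aborted and counted as failures.*

*Proof.* The argument compares the probability of accepting a forward step with that of accepting a backward step. After transport by the PF ODE, these two steps have nearly the same law. Appendices A.2 and A.3 give the details. ∎

The bound involves the *rate* of rejection. The total number of rejections, roughly $n\bar R$, may diverge while the error vanishes.

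**Corollary 1.** *In Theorem 1, let $f_\theta=f$. Then*

$$\mathbb E_y\,\mathrm{TV}\big(\mathrm{Law}(x'\mid y),\pi_y\big)\le\mathcal E .$$

*For every fixed $\tau$ and every measurement, $\mathcal E\to0$ as $n\to\infty$ if $t_0=\epsilon>0$. If $\epsilon=0$, the same holds as $n\to\infty$ and then $t_0\to0$.*

*Proof.* See Appendix A.4. ∎

This covers discrete, manifold-supported and fractal data, together with discontinuous constraints. It also covers any single bounded likelihood with positive mean, which after scaling is one outcome of a binary measurement.

Many maps carry $p_t$ to $p_\epsilon$, and all of them generate perfect samples. Correct editing singles out one.

**Theorem 2.** *Let $t_0=\epsilon>0$. Let $g$ be smooth on $\mathbb R^d\times[\epsilon,T]$, with each $g(\cdot,t)$ a diffeomorphism of $\mathbb R^d$ and $g(\cdot,\epsilon)=\mathrm{id}$. The following are equivalent:*

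1. *$g=f$.*
2. *For every $\tau\in(\epsilon,T]$ and every positive likelihood function $L(x)$ with $L-1\in C_c^\infty$, Algorithm 1 with model $g$ and input law $\pi\propto Lp_\epsilon$ has an output $x'$ that converges in law to $\pi$ as $n\to\infty$.*

*Proof.* We identify the diffusion limit and read self-consistency from its Fokker–Planck equation. See Appendix B. ∎

For Lipschitz models, polynomially many increments suffice. This also gives an encoder, although consistency models are not built to be invertible.

**Corollary 2.** *Let $t_0=\epsilon>0$ and $f_\theta(\cdot,\epsilon)=\mathrm{id}$. Assume that each $f_\theta(\cdot,t)$ is $F$-Lipschitz and that the measurement is linear Gaussian. For $\delta\in(0,1)$ and*

$$n\ge C\,d^3(1+\Lambda)^5(1+F\tau/\sigma)^2\,\delta^{-4},$$

*the TV error in Theorem 1 is at most $3n\mathcal L_{\rm CD}+\delta$.*

*In particular, given $x\sim p_\epsilon$, take $y=x+\sigma z$. With at most $2n+1$ forward evaluations, the algorithm finds $u$ satisfying $|f_\theta(u,\tau)-x|\le4\sigma\sqrt d$ with probability at least $1-3n\mathcal L_{\rm CD}-\delta-2e^{-d/2}$.*

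*Proof.* See Appendix A.4. ∎

## 5 Sampling the Posterior

We now repeat Algorithm 1 from a distribution other than the posterior. In this section $f_\theta=f$ and $L>0$. Let $M_y$ be the Markov kernel $x\mapsto x'$.

Define the *lifted posterior* $\nu_{y,t}(u)\propto L(y\mid f(u,t))p_t(u)$. Let $P_y(t)$ be its Poincaré constant: the smallest $P$ such that $\mathrm{Var}(\varphi)\le P\,\mathbb E|\nabla\varphi|^2$ for all bounded Lipschitz $\varphi$. For $\beta\in(0,1]$, set

$$\Gamma_y=\beta\sum_{k=0}^{n-1}\frac{\Delta_k}{\Delta_k+P_y(t_k)},\qquad 
\eta=\sum_{k=0}^{n-1}\Pr\big[L(y\mid\hat X_{k+1})<\beta L(y\mid\hat X_k)\big],$$

where $y\sim L(\cdot\mid\hat X_k)$ in the $k$th term of $\eta$.

**Theorem 3.** *For the exact consistency function and a positive likelihood, $t^2/P_y(t)$ is nondecreasing in $t$. If the starting laws $q_y$ satisfy $\mathbb E\,\chi^2(q_y\|\pi_y)\le\chi^2$, then after $K$ rounds,*

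$$\mathbb E\,\mathrm{TV}(q_yM_y^K,\pi_y)\le\chi\Big(\mathbb E e^{-K\Gamma_y}+K(\mathcal E+\eta)\Big)^{1/2}+K\mathcal E .$$

*Proof.* Each accepted increment contracts variance, up to the defects bounded in Theorem 1. See Appendix A.5. ∎

By monotonicity, it suffices to have a good Poincaré constant after lifting, even when the posterior itself has widely separated modes.

**Corollary 3.** *Suppose that we have the exact consistency function and one sample from $p_\epsilon$. Let $\delta\in(0,1)$.*

*(a) Assume that $L(y\mid x)\le B\,L(y\mid x')$ for some finite $B$ and all $x,x',y$, as holds for bounded rewards. For every $\tau>\epsilon\ge0$, suitable $K,t_0,n$ give average TV error at most $\delta$.*

*(b) Let $\epsilon>0$ and $\tau\ge e\epsilon$, and let the measurement be linear Gaussian. Assume that $f(\cdot,t)$ is $F$-Lipschitz for $t\le\tau$. Assume also that $t^2/P_y(t)\ge\kappa$ at $t=\tau/e$, for all $y$ and all measurement noise levels at least $\sigma$. Then annealed rounds of Algorithm 1 achieve average TV error at most $\delta$ using*

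$$\mathrm{poly}\big(d,r,\tau,F,1/\sigma,1/\kappa,1/\delta,\log(\tau/\epsilon)\big)$$

*forward evaluations. A finite $F$ and a positive $\kappa$ exist for every compactly supported distribution, although $F$ and $1/\kappa$ need not be polynomially bounded.*

*Proof.* See Appendix A.5. ∎

## 6 Conclusion

Self-consistency supports an editing procedure that preserves the posterior at every noise level in the limit of small increments. The procedure treats the model as a black box, and its one-round error is controlled by the consistency loss and a measurable rejection rate.

For hard constraints we prove preservation only, since reflection need not connect different components of the feasible set. Noiseless real-valued measurements require a tolerance or quantization. Sharpening the polynomial costs and testing the method on trained image models remain open.

## Appendix A: Proofs

### A.1 Notations

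Let $\phi_\omega$ be the density of $\mathcal N(0,\omega I)$. Compact support makes $m_t$ and all its spatial derivatives bounded for each $t>0$. Differentiation gives

$$0\preceq\nabla m_t=\frac{\mathrm{Cov}(X_0\mid u)}{t^2}\preceq\frac{r^2}{t^2}I,\qquad -\nabla^2\log p_t=\frac{I-\nabla m_t}{t^2}\preceq\frac I{t^2}. \tag{3}$$

Define

$$\mathrm{mmse}(t)=\mathbb E|X_0-m_t(X_0+tZ)|^2\le dt^2,\qquad G(t)=\mathbb E_{p_t}\|\nabla m_t\|_F^2 .$$

The derivative of the mmse with respect to $t^{-2}$ is $-\mathbb E\|\mathrm{Cov}(X_0\mid u)\|_F^2$ (Payaró & Palomar, 2009). Equivalently, $\mathrm{mmse}'(t)=2tG(t)$. Integration by parts yields

$$\int_{t_0}^\tau G(t)\frac{dt}t=\left[\frac{\mathrm{mmse}(t)}{2t^2}\right]_{t_0}^{\tau}+\int_{t_0}^\tau\frac{\mathrm{mmse}(t)}{t^3}\,dt\le d\Big(\frac12+\Lambda\Big). \tag{4}$$

Let $\mu$ be either a Gaussian density or some $p_t$, with $-\nabla^2\log\mu\preceq I/a$. For a smooth bounded vector field $\xi$ with bounded derivatives, two integrations by parts give

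$$\mathbb E_\mu\left[\Big(\frac{\operatorname{div}(\mu\xi)}{\mu}\Big)^2\right]
=\mathbb E_\mu\big[\operatorname{tr}((\nabla\xi)^2)-\xi^{\mathsf T}(\nabla^2\log\mu)\xi\big]
\le\mathbb E_\mu\|\nabla\xi\|_F^2+\frac{\mathbb E_\mu|\xi|^2}{a}. \tag{5}$$

Finally, transport the neighbors of $U_k$ to its own noise level:

$$V_k^\pm=\Phi_{t_{k\pm1}\to t_k}(U_{k\pm1}).$$

The ODE velocity is a conditional expectation of $Z$, and $\Delta_k\le2h\tau^2$. Therefore

$$\|V_k^+-U_k\|_{L^4}\le\big(\sqrt{\Delta_k}+t_{k+1}-t_k\big)\|Z\|_{L^4}\le C\tau\sqrt{dh}. \tag{6}$$

### A.2 Forward and Backward Steps

The following estimate is the core of Theorem 1. It involves neither the model nor the measurement.

**Lemma 1.** *For $1\le k<n$, let $q_k^\pm$ be the density of $(U_k,V_k^\pm)$, and let $H_k=\big\|\sqrt{q_k^+}-\sqrt{q_k^-}\big\|_{L^2(\mathbb R^{2d})}$. Then*

$$\sum_{k=1}^{n-1}H_k^2\le C\,d\,h\,(1+\Lambda).$$

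*Proof.* Fix $k$, and write $t=t_k$, $\rho=e^{-h}$ and $I_k=\int_{\rho t}^{t/\rho}G(s)\,ds/s$.

**Step 1: Interpolate between the two steps.** Let $Z,Z'$ be jointly Gaussian standard vectors, independent of $X_0$, with $\mathbb E[ZZ'^{\mathsf T}]=\rho I$. For $s\in[\rho t,t/\rho]$, set

$$U=X_0+tZ,\qquad U'=X_0+sZ',$$

and define

$$\omega=t^2+s^2-2\rho ts,\qquad c=\frac{t(t-\rho s)}\omega\in[0,1],\qquad \bar t^{\,2}=\frac{t^2s^2(1-\rho^2)}\omega .$$

Put $W=U'-U$ and $\bar U=U+cW$. A covariance calculation shows that $X_0$, $W$ and $\bar U-X_0$ are independent, with $W\sim\mathcal N(0,\omega I)$ and $\bar U-X_0\sim\mathcal N(0,\bar t^{\,2}I)$. The change of variables has Jacobian one. Hence $(U,U')$ has density

$$j_s(u,u')=p_{\bar t}(\bar u)\,\phi_\omega(w),\qquad\text{and}\qquad \mathbb E[X_0\mid U,U']=m_{\bar t}(\bar U).$$

At $s=t/\rho$ we have $c=0$, and $(U,U')$ is distributed as $(U_k,U_{k+1})$. At $s=\rho t$ we have $c=1$, and it is distributed as $(U_k,U_{k-1})$. The density $q_s$ of $(U,\Phi_{s\to t}(U'))$ therefore connects $q_k^-$ to $q_k^+$. Direct calculation also gives

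$$\frac{d\log\bar t}{d\log s}=c,\qquad \rho t\le\bar t\le t,\qquad \omega\ge t^2(1-\rho^2). \tag{7}$$

**Step 2: Differentiate along the interpolation.** Since $s\,\partial_sU'=U'-X_0$, the density $j_s$ satisfies the continuity equation

$$s\,\partial_sj_s+\operatorname{div}_{u'}\big(j_s\,(u'-m_{\bar t}(\bar u))\big)=0 .$$

We have $q_s(u,v)=j_s(u,u')\det\nabla\Phi_{t\to s}(v)$, where $u'=\Phi_{t\to s}(v)$. Equation (1) and Liouville's formula give

$$s\,\partial_s\log q_s=S:=\frac{\operatorname{div}_{u'}(j_s\,\xi)}{j_s},\qquad \xi=m_{\bar t}(\bar u)-m_s(u').$$

By Minkowski's inequality,

$$H_k\le\frac12\int_{\rho t}^{t/\rho}\|S\|_{L^2(j_s)}\frac{ds}s. \tag{8}$$

**Step 3: Bound the derivative.** In the coordinates $(\bar u,w)$, we have $u'=\bar u+(1-c)w$ and $\nabla_{u'}=c\nabla_{\bar u}+\nabla_w$. Thus

$$S=c\,\frac{\operatorname{div}_{\bar u}(p_{\bar t}\,\xi)}{p_{\bar t}}+\frac{\operatorname{div}_w(\phi_\omega\,\xi)}{\phi_\omega}.$$

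Here $\nabla_{\bar u}\xi=\nabla m_{\bar t}(\bar u)-\nabla m_s(u')$ and $\nabla_w\xi=-(1-c)\nabla m_s(u')$. Apply (5) to each term, holding the other variable fixed. With all norms in $L^2(j_s)$, this gives

$$\|S\|\le c\sqrt{G(\bar t)}+\sqrt{G(s)}+\|\xi\|\Big(\frac1{\bar t}+\frac1{\sqrt\omega}\Big). \tag{9}$$

The field $\xi$ is a difference of nested conditional expectations of $X_0$. Orthogonality yields

$$\|\xi\|^2=\mathrm{mmse}(s)-\mathrm{mmse}(\bar t)\le2(t/\rho)^2I_k .$$

By (7) and $h\le1$, the last term of (9) is at most $C\sqrt{I_k/h}$.

Now integrate (9) over an interval of length $2h$ in $\log s$. In the first term, substitute $c\,d\log s=d\log\bar t$. Cauchy–Schwarz bounds each of the first two integrals by $\sqrt{2hI_k}$, and the third is at most $C\sqrt{hI_k}$. Hence (8) gives $H_k^2\le ChI_k$. The intervals defining $I_k$ overlap at most twice, so (4) finishes the proof. ∎

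### A.3 Proof of Theorem 1

**Step 1: Identify the law transported by an accepted move.** For fixed $y$, define

$$J_k(u,u')=p_{t_k}(u)\,\phi_{\Delta_k}(u'-u)\min\{\ell_k(u),\ell_{k+1}(u')\}.$$

Write its marginals as $a_kp_{t_k}$ and $b_{k+1}p_{t_{k+1}}$. Explicitly,

$$
\begin{aligned}
a_k(u)&=\ell_k(u)-\mathbb E\big[(\ell_k(u)-\ell_{k+1}(U_{k+1}))_+\mid U_k=u\big],\\
b_k(u)&=\ell_k(u)-\mathbb E\big[(\ell_k(u)-\ell_{k-1}(U_{k-1}))_+\mid U_k=u\big]\qquad(k\ge1).
\end{aligned}\tag{10}
$$

If $a_k(u)>0$, the accepted proposal has density proportional to $J_k(u,\cdot)$. Step $k$ therefore carries $a_kp_{t_k}$ exactly to $b_{k+1}p_{t_{k+1}}$.

Set $b_0(u)=\mathbb E[L(y\mid X)\mid U_0=u]$, so that the initial joint density of $(y,u)$ is $b_0p_{t_0}$. Define the defects

$$\zeta_k(y)=\int(b_k-a_k)_+\,p_{t_k}\,du,\qquad 0\le k<n .$$

**Step 2: Reduce the error to the defects.** For the analysis only, discard a run on arrival at level $k$ with probability $(1-a_k/b_k)_+$. By induction, the surviving joint density is at most $b_kp_{t_k}$ on arrival and at most $a_kp_{t_k}$ after discarding. The total discarded mass is at most $\sum_k\int\zeta_k\,dy$. At the end, the surviving density is at most $b_np_\tau\le\ell_np_\tau$, which is the target density.

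A surviving state has acceptance probability $a_k/\ell_k>0$. The expected number of rejections made at level $k$ by runs not yet discarded is thus at most

$$\iint(\ell_k-a_k)\,p_{t_k}\,du\,dy=R_k .$$

By Markov's inequality, surviving runs with more than $n$ rejections have mass at most $\bar R$. Discard these too. Every remaining run uses at most $2n+1$ evaluations.

The remaining measure is dominated by both the output law and the target law, whether or not long runs are aborted. Hence

$$\mathrm{TV}\le\bar R+\sum_{k=0}^{n-1}\int\zeta_k\,dy. \tag{11}$$

**Step 3: Bound the defects.** We have $(b_0-a_0)_+\le(b_0-\ell_0)_++(\ell_0-a_0)$. Jensen's inequality therefore gives $\int\zeta_0\,dy\le R_{-1}+R_0$.

For $k\ge1$, let $\psi(u,v)=(\ell_k(u)-\ell_k(v))_+$. By (10),

$$
\begin{aligned}
b_k(u)-a_k(u)\le{}&\mathbb E\big[\psi(u,V_k^+)-\psi(u,V_k^-)\mid U_k=u\big]\\
&+\mathbb E\big[(\ell_k(V_k^+)-\ell_{k+1}(U_{k+1}))_+\mid U_k=u\big]\\
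&+\mathbb E\big[(\ell_{k-1}(U_{k-1})-\ell_k(V_k^-))_+\mid U_k=u\big].
\end{aligned}
$$

Against $p_{t_k}\,du\,dy$, the last two terms integrate to $\mathcal L_k$ and $\mathcal L_{k-1}$.

For the first term, use

$$(q_k^+-q_k^-)_+\le2\sqrt{q_k^+}\,\Big|\sqrt{q_k^+}-\sqrt{q_k^-}\Big|.$$

The function $\Psi(u,v)=\int\psi\,dy=D(f_\theta(u,t_k),f_\theta(v,t_k))$ takes values in $[0,1]$. By Cauchy–Schwarz, the positive part of the first term integrates to at most

$$\iint\Psi\,(q_k^+-q_k^-)_+\,du\,dv\le2H_k\sqrt{\mathbb E\,\Psi(U_k,V_k^+)}\le2H_k\sqrt{R_k+\mathcal L_k}.$$

The last step is the triangle inequality for $D$.

Summing, applying Cauchy–Schwarz and Lemma 1, and using $nh=\Lambda$, we obtain

$$\sum_k\int\zeta_k\,dy\le R_{-1}+R_0+2n\mathcal L_{\rm CD}+C\sqrt{d\Lambda(1+\Lambda)(\bar R+\mathcal L_{\rm CD})}. \tag{12}$$

Since $\bar R\le\sqrt{\bar R}$, equations (11) and (12) prove (2). ∎

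### A.4 Exactness and Inversion

*Proof of Corollary 1.* The map $(y,u)\mapsto(y,f(u,\tau))$ carries the target in Theorem 1 to $L(y\mid x)\,p_\epsilon(dx)\,dy$. This law has the same $y$-marginal as the output, which gives the inequality.

For convergence we use an elementary fact. Suppose that $A_j$ and $B_j$ both have a fixed law $\mu$, and that $|A_j-B_j|\to0$ in probability. Then $\mathbb E|\varphi(A_j)-\varphi(B_j)|\to0$ for every $\varphi\in L^1(\mu)$, as follows by approximating $\varphi$ with bounded Lipschitz functions.

Fix $t_0$ and any sequence of indices $0\le k(n)<n$. Both $\Phi_{t_k\to t_0}(U_k)$ and $\Phi_{t_k\to t_0}(V_k^+)$ have law $p_{t_0}$. By (3), these flow maps are uniformly Lipschitz. By (6), the two variables therefore approach each other in probability.

Apply the fact with $\varphi=L(y\mid f(\cdot,t_0))$. The resulting expectations are bounded by twice the marginal density of $y$, so dominated convergence gives $R_{k(n)}\to0$. Thus $\max_{k\ge0}R_k\to0$.

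If $t_0=\epsilon$, then $R_{-1}=0$. If $\epsilon=0$, both $X$ and $f(U_0,t_0)$ have law $p_{\rm data}$, and their mean distance is at most $2t_0\sqrt d$. The same argument gives $R_{-1}\to0$ as $t_0\to0$. ∎

*Proof of Corollary 2.* Equation (6) gives

$$R_k\le\mathcal L_k+\vartheta,\qquad \vartheta=CF\tau\sqrt{dh}/\sigma .$$

We may assume $n\mathcal L_{\rm CD}\le1$, since otherwise the claim is trivial. Then

$$\mathcal E\le3n\mathcal L_{\rm CD}+\vartheta+C(1+\Lambda)\sqrt{d\,(2/n+\vartheta)}. \tag{13}$$

The stated choice of $n$ makes the last two terms sum to at most $\delta$.

For $A=I$, the difference $y-x$ has law $\mathcal N(0,\sigma^2I)$. Under the target law, so does $y-f_\theta(u,\tau)$. Each has norm above $2\sigma\sqrt d$ with probability at most $e^{-d/2}$, and the triangle inequality finishes the proof. ∎

### A.5 Posterior Sampling

*Proof of Theorem 3.* By (3), the Jacobian of the ODE velocity is at most $I/t$. Hence $\Phi_{s\to t}$ is $(t/s)$-Lipschitz for $s<t$. It carries $\nu_{y,s}$ to $\nu_{y,t}$ by self-consistency, so $P_y(t)\le(t/s)^2P_y(s)$.

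Fix $y$, and divide $L(y\mid\cdot)$ by the marginal density of $y$. Then $\ell_kp_{t_k}=\nu_{y,t_k}$. Write $\zeta=\sum_k\zeta_k$ for the total defect in this normalization. Appendix A.3 shows that $\mathrm{TV}(\pi_yM_y,\pi_y)\le\zeta$ and $\mathbb E_y\zeta\le\mathcal E$.

For a finite measure $\mu$, define $\mathrm{Var}_\mu(\varphi)=\inf_c\int(\varphi-c)^2d\mu$. If $0\le\varphi\le1$, then

$$\mathrm{Var}_\mu(\varphi)\le\mathrm{Var}_{\mu'}(\varphi)+(\mu-\mu')_+(\mathbb R^d).$$

Take such a $\varphi$. Let $\varphi_k(u)$ be the expected value of $\varphi(x')$ given state $u$ at level $k$, and put $v_k=\mathrm{Var}_{b_kp_{t_k}}(\varphi_k)$. The law of total variance for $J_k$ gives

$$v_k\le v_{k+1}-\iint(\varphi_{k+1}(u')-\varphi_k(u))^2J_k\,du\,du'+\zeta_k. \tag{14}$$

Let $J_k'(u,u')=\nu_{y,t_k}(u)\phi_{\Delta_k}(u'-u)$. Then $J_k\le J_k'$. Moreover, $J_k\ge\beta J_k'$ outside a set of $J_k'$-measure $\eta_k$, where $\mathbb E_y\sum_k\eta_k=\eta$.

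Under $J_k'$, Gaussian integration by parts and Bessel's inequality give

$$\Delta_k\big|\nabla_u\mathbb E[\varphi_{k+1}(u')\mid u]\big|^2\le\mathrm{Var}(\varphi_{k+1}(u')\mid u).$$

Combining this with the Poincaré inequality and the law of total variance,

$$v_{k+1}\le\mathrm{Var}_{J_k'}(\varphi_{k+1}(u'))\le\Big(1+\frac{P_y(t_k)}{\Delta_k}\Big)\,\mathbb E_{J_k'}\mathrm{Var}(\varphi_{k+1}(u')\mid u).$$

The integral in (14) is consequently at least

$$\frac{\beta\Delta_k}{\Delta_k+P_y(t_k)}\,v_{k+1}-\eta_k .$$

We also have $v_n\le\mathrm{Var}_{\pi_y}(\varphi)$ and, by Jensen's inequality, $\mathrm{Var}_{\pi_y}(M_y\varphi)\le v_0$. Iterating over increments and then over rounds yields

$$\mathrm{Var}_{\pi_y}(M_y^K\varphi)\le e^{-K\Gamma_y}+K\Big(\zeta+\sum_k\eta_k\Big).$$

Finally,

$$|q_yM_y^K\varphi-\pi_y\varphi|\le\sqrt{\chi^2(q_y\|\pi_y)\,\mathrm{Var}_{\pi_y}(M_y^K\varphi)}+K\zeta .$$

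Take the supremum over $\varphi$, then average using Cauchy–Schwarz. This argument also allows $q_y$ to depend on additional randomness. ∎

*Proof of Corollary 3.* We use the following result of Bardet et al. (2018). If $\mu$ is supported in a ball of radius $r$, then $\mu*\mathcal N(0,t^2I)$ has Poincaré constant at most $t^2e^{4r^2/t^2}$.

**(a)** Take $\beta=1/B$ and $q_y=p_\epsilon$, so that $\eta=0$ and $\chi^2\le B$. The likelihood varies by a factor of at most $B$, and hence $P_y(t)\le Bt^2e^{4r^2/t^2}$.

The levels in any fixed interval ending at $\tau$ then give a positive lower bound on $\Gamma_y$. This bound is uniform in $y$, in $t_0$ below that interval, and in small $h$. Choose $K$ to make the exponential term in Theorem 3 small. Then choose $t_0$ and $n$ using Corollary 1.

**(b)** Take $t_0=\epsilon$ and $\beta=1/2$, and assume without loss of generality that $\kappa\le1$. At least $1/(2h)$ increments start at or above $\tau/e$. By monotonicity, each satisfies $\Delta_k/P_y(t_k)\ge2h\kappa$. Hence $\Gamma_y\ge\kappa/6$.

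For $y\sim L(\cdot\mid x)$, the log-likelihood ratio of $x'$ to $x$ has law $\mathcal N(-a^2/2,a^2)$, where $a\le|x-x'|/\sigma$. It lies below $-\log2$ with probability at most $Ca^4$. Equation (6) gives

$$\eta\le C(F\tau/\sigma)^4d^2\Lambda^2/n .$$

This bound and (13), with $\mathcal L_{\rm CD}=0$, hold for every measurement noise level at least $\sigma$. Below, $\eta$ and $\mathcal E$ denote these uniform bounds.

To obtain warm starts, represent $y$ as the mean of $N$ conditionally independent observations $o_i=Ax+\sigma\sqrt N z_i$. Their mean is a sufficient statistic, so they can be sampled given $y$ alone. Let $\pi_i$ be the posterior given the mean of the first $i$ observations. Then $\pi_0=p_\epsilon$ and $\pi_N=\pi_y$. At stage $i$, run $K$ rounds targeting $\pi_i$.

For conditionally independent $x,x',x''\sim\pi_{i-1}$, integration over $o_i$ gives

$$1+\mathbb E\,\chi^2(\pi_{i-1}\|\pi_i)=\mathbb E\exp\frac{\langle A(x'-x),A(x''-x)\rangle}{\sigma^2N}\le\mathbb E_{p_\epsilon}\exp\frac{4|x|^2}{\sigma^2N}.$$

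The inequality bounds the inner product by $2|x|^2+|x'|^2+|x''|^2$ and uses convexity. The right side is at most $2$ for $N=\lceil C(r^2+d\epsilon^2)/\sigma^2\rceil$.

Abort any round that needs more than $2n+1$ evaluations. Starting from $\pi_i$, Theorem 1 bounds the average probability of an abort in $K$ rounds by $K\mathcal E$. Starting from $\pi_{i-1}$, Cauchy–Schwarz bounds it by $\sqrt{2K\mathcal E}$. Errors add across stages, so the final average error is at most

$$N\Big[\big(e^{-K\kappa/6}+K(\mathcal E+\eta)\big)^{1/2}+K\mathcal E+\sqrt{2K\mathcal E}\Big].$$

Choose $K=\lceil C\kappa^{-1}\log(2N/\delta)\rceil$. A polynomially large $n$ then makes this at most $\delta$, at a total cost of at most $NK(2n+1)$ evaluations.

Finally, (3) and Grönwall's inequality give a finite $F$. The posterior $\pi_y$ is a mixture of Gaussians with common covariance $(\epsilon^{-2}I+\sigma^{-2}A^{\mathsf T}A)^{-1}\preceq\epsilon^2I$. After whitening, their centers lie in a ball of radius $r/\epsilon$. Thus $P_y(\epsilon)\le\epsilon^2e^{4r^2/\epsilon^2}$, uniformly in $y$ and $\sigma$. Monotonicity allows $\kappa=e^{-4r^2/\epsilon^2}$. ∎

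## Appendix B: The Continuous-Time Limit

*Proof of Theorem 2.* Corollary 1 shows that statement 1 implies statement 2.

For the converse, put $\ell(u,t)=L(g(u,t))$. The map $(u,t)\mapsto(g(u,t),t)$ has a continuous inverse, so $\log\ell$ is smooth and compactly supported in $\mathbb R^d\times[\epsilon,T]$. Uniformly in the state, an increment $w$ is accepted with probability

$$1+\min\{0,w\cdot\nabla\log\ell\}+O(|w|^2+h).$$

For $w\sim\mathcal N(0,\Delta_kI)$, symmetry gives $\mathbb E[w\min\{0,w\cdot a\}]=\Delta_ka/2$. The accepted increment therefore has mean $\frac12\Delta_k\nabla\log\ell+O(h^{3/2})$, second moment $\Delta_kI+O(h^{3/2})$, and third absolute moment $O(h^{3/2})$. This is the usual Metropolis diffusion scaling (Gelfand & Mitter, 1991).

A chain whose first two moments per unit time converge uniformly to bounded Lipschitz coefficients, and whose third moment per unit time vanishes, converges weakly to the corresponding diffusion (Stroock & Varadhan, 1979, Section 11.2). Applied to $(u,\log t)$, this gives the limit

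$$du_t=t\,\nabla\log\ell(u_t,t)\,dt+\sqrt{2t}\,dB_t. \tag{15}$$

Assume statement 2. Taking $L=1$ shows that $g(\cdot,t)$ carries $p_t$ to $p_\epsilon$. For general $L$, we know that $g(u_t,t)\sim\pi$. Injectivity then forces $u_t$ to have density $p_t\ell/\int Lp_\epsilon$.

This smooth density solves the Fokker–Planck equation of (15). Using $\partial_tp_t=t\Delta p_t$, we obtain

$$
\begin{aligned}
0&=\partial_t(p_t\ell)-t\Delta(p_t\ell)+t\operatorname{div}(p_t\nabla\ell)\\
&=p_t\,\nabla L(g)\cdot\big(\partial_tg-t\,\nabla g\,\nabla\log p_t\big).
\end{aligned}
$$

At any given point, $L$ can be chosen to make $\nabla L(g)$ point in any direction. Hence $\partial_tg-t\nabla g\nabla\log p_t=0$, so $g$ is constant along trajectories of (1). The boundary condition gives $g=f$. ∎

**Remark.** In the terminology of Nelson (1967), the drift in (15) with $g=f$ changes the osmotic velocity of the noising process while preserving its current velocity. For a hard constraint with a regular boundary, the analogous process is Brownian motion reflected in a moving domain, studied by Burdzy et al. (2004). Theorem 1 works directly with the discrete algorithm and needs no such boundary regularity.
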